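\documentclass{article}
\usepackage[a4paper, total={160mm, 247mm}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Ag}{\mathbb{A}}
\newcommand{\Mes}{\mathbb{M}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Ax}{\mathsf{Ax}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\I}[2]{\mathcal{I}_{#1\leftarrow #2}}
\newcommand{\J}[2]{\mathcal{J}_{#1\leftarrow #2}}
\newcommand{\hJ}[2]{\widehat{\mathcal{J}}_{#1\leftarrow #2}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\sh}{\mathsf{shared}}
\newcommand{\tP}{\mathsf{P}}
\newcommand{\Cl}{\mathbf{C}}
\newcommand{\El}{\mathbf{E}}
\newcommand{\rd}[1]{\lfloor #1\rfloor}

\begin{document}

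\title{Finite Algebras for Distributed Trust}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that Voorneveld and Laud's intuitionistic logic of belief and communication is decidable for finitely many agents. The proof covers every reflexive, transitive and decomposable system of unfolding axioms over finitely many modalities. It rounds the modalities down to a finite lattice of formulas and restores the axioms by taking a meet. Neither cut elimination nor Kripke models are needed.

We also revisit their theorem on composing shared trust. A counterexample shows that both clauses are false as printed. We give a direct proof of a corrected statement, in which the first link has one order more than the second, and trust is announced by the agent who holds it.
\end{abstract}

\section{Introduction}

A party that receives a certificate has to work out what follows from it. The answer depends on who sent it, on the route it took, and on whom the party is prepared to believe. Voorneveld and Laud~\cite{VL} express these matters in an intuitionistic logic with one modality for the beliefs of each agent and one for each communication channel.

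Two properties make such a logic usable. Consequences should be computable, so that an agent can find out what a claim commits them to. Trust should also compose, so that an agent can rely on someone they know only through an intermediary. These are the subjects of the two principal results of~\cite{VL}, and we treat both.

\subsection{Decidability and Shared Trust}

The first result, which~\cite[Section~2.3]{VL} calls the main property of the logic, is decidability. The difficulty is that the axioms turn one modality into arbitrarily long lists of modalities. A finite structure made from the subformulas of a sequent therefore need not satisfy the axioms. Our remedy is to interpret each modality as the meet of all the lists into which it unfolds. The axioms then hold by construction, and one induction on lists shows that the subformulas keep their values.

The second result~\cite[Theorem~1]{VL} composes trust of various orders along a forwarding network. It cannot be proved as printed, since it is false. One of its two clauses is repaired by exchanging two indices. The other needs a change in what the agents are trusted about.

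\subsection{Related Work}

The logic, the forwarding networks and the orders of trust all come from~\cite{VL}, which refers to~\cite{TAB} for further details on decidability. Garg, Genovese and Negri~\cite{GGN} decide other intuitionistic multimodal logics by search in labelled sequent calculi.

Classical logics with unfolding axioms are known as \emph{grammar logics}. Those with a regular grammar were shown to be decidable by translation, by Demri~\cite{Demri} and by Demri and de Nivelle~\cite{DN}. The work closest to ours is that of Kikot, Shapirovsky and Zolin~\cite{KSZ}, who show that these logics admit filtration. Our meet over unfoldings is the algebraic form of an idea from that setting, namely closing the filtered relations under the grammar. Filtering through more formulas than just the subformulas goes back to Gabbay~\cite{Gabbay}.

Cutting a Heyting algebra down to a finite sublattice is the method of McKinsey and Tarski~\cite{MT}. Recent accounts of algebraic filtration include~\cite{BC,Takahashi}. We claim none of these techniques as new. Our contribution is to combine them into a direct argument for the logics of~\cite{VL}.

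\subsection{Comparison to Earlier Proofs}

The decidability proof in~\cite[Appendix~B]{VL} introduces a second calculus, based on a shift operation on contexts. It proves three lemmas about that operation, then weakening, identity and cut elimination. It then bounds the height of irredundant proofs and recovers the axioms in the new calculus. A route through classical grammar logics would instead need a faithful translation, Kripke completeness, and one of the classical theorems above.

The proof below needs none of these steps. Beyond routine algebraic soundness and completeness, its only general ingredient is that a finitely generated distributive lattice is finite. It uses a weaker hypothesis than decomposability. It also covers the axiom $\Box A\Rightarrow A$, whereas no rule of the calculus printed in~\cite[Figure~5]{VL} has the conclusion $\Box t\vdash t$.

\subsection{Contributions and Paper Outline}

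Section~\ref{sec:logic} sets up the logic. Section~\ref{sec:dec} proves decidability at full strength, with a bound on the size of countermodels (Theorem~\ref{thm:dec} and Corollary~\ref{cor:dec}). Section~\ref{sec:trust} refutes the printed composition theorem (Proposition~\ref{prop:false}) and derives corrected versions from a single rule (Theorem~\ref{thm:trust}). Section~\ref{sec:end} concludes. No result of~\cite{VL} is assumed.

\section{Modal Logic and Algebras}\label{sec:logic}

\subsection{Formulas and Axioms}

Fix a finite set $\Mes$ of modalities. With $t$ ranging over tokens and $\M$ over $\Mes$, the formulas are
\[
A,B ::= \top \mid \bot \mid t \mid \M A \mid A\Rightarrow B \mid A\wedge B \mid A\vee B .
\]
For a list $l=\N_1\cdots\N_k$ of modalities, $lA$ stands for $\N_1\cdots\N_kA$. The list may be empty.

An \emph{unfolding axiom} is a pair $(\M,l)$, read as the scheme $\M A\Rightarrow lA$. A set $\Ax$ of such pairs determines a logic $\mathcal{L}_\Ax$. Its sequents are $\Gamma\vdash A$ with $\Gamma$ finite. Its rules are those of intuitionistic natural deduction, together with
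\[
\frac{\Gamma\vdash\M A_1\quad\cdots\quad\Gamma\vdash\M A_n\qquad A_1,\dots,A_n\vdash B}{\Gamma\vdash\M B}\,(\mathrm{K})
\qquad\quad
\frac{\Gamma\vdash\M A\qquad(\M,l)\in\Ax}{\Gamma\vdash lA}\,(\mathrm{U})
\]
where $n\geq0$. This is the calculus of~\cite[Figure~2]{VL}.

The \emph{trust logic} is the following instance. Take a finite set $\Ag$ of agents with a preorder $\sqsubseteq$. The modalities are $\B_a$ (agent $a$ believes), $\I ab$ (agent $b$ has told $a$), and a public modality $\Box$. The axioms are listed in Figure~\ref{fig:ax}.

\begin{figure}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
Axioms & Kind\\
\hline
$\B_aA\Rightarrow\B_a\B_aA$,\quad $\I abA\Rightarrow\B_a\I abA$ & Awareness\\
$\I abA\Rightarrow\I ab\B_bA$ & Intent\\
$\B_aA\Rightarrow\B_{a'}A$,\quad $\I abA\Rightarrow\I{a'}bA$,\quad $\I baA\Rightarrow\I b{a'}A$ & Inheritance\\
$\Box A\Rightarrow\M\Box A$,\quad $\Box A\Rightarrow A$ & Publicity\\
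\hline
\end{tabular}
\caption{Unfolding axioms of the trust logic, where $a\sqsubseteq a'$ and $\M$ is any modality.}
\label{fig:ax}
\end{figure}

A \emph{rewriting step} replaces one letter $\N$ of a list by a list $r$ with $(\N,r)\in\Ax$. We write $\M\Rrightarrow l$ if $l$ is reached from $\M$ in zero or more steps.

\begin{definition}
The set $\Ax$ is \emph{factorable} if, whenever $\M\Rrightarrow\N r$ with $r$ non-empty, there is a modality $\R$ such that $\M\Rrightarrow\N\R$ and $\R\Rrightarrow r$.
\end{definition}

Every reflexive, transitive and decomposable set in the sense of~\cite{VL} is factorable. Indeed, the first two conditions say that $\Ax$ coincides with $\Rrightarrow$. The third is factorability with the further demand that $\R$ depend only on $\M$ and $\N$.

\begin{lemma}\label{lem:fac}
The axioms of the trust logic are factorable.
\end{lemma}
\begin{proof}
Let $P_a=\{\B_{a'}\mid a\sqsubseteq a'\}$ and $Q_{ab}=\{\I{a'}{b'}\mid a\sqsubseteq a',\ b\sqsubseteq b'\}$. The lists reached from $\Box$, $\B_a$ and $\I ab$ form, respectively, the sets
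\[
\Mes^*,\qquad P_a^+,\qquad P_a^*\,Q_{ab}\,P_b^* .
\]
For one inclusion, each set contains its modality and is closed under rewriting steps. For the other, $\Box$ produces any list letter by letter and is then erased. In the remaining two cases, awareness and intent produce a list of the required shape, and inheritance raises its indices.

Now let $\M\Rrightarrow\N r$ with $r$ non-empty. By this description we may take $\R=\B_b$ if $\M=\I ab$ and $\N\in Q_{ab}$, and $\R=\M$ in all other cases.
\end{proof}

\subsection{Algebraic Models}

\begin{definition}
An \emph{algebra} is a Heyting algebra with, for each modality, a unary operation preserving finite meets, including $\top$. It \emph{conforms} to $\Ax$ if $\M x\leq lx$ for every $(\M,l)\in\Ax$ and every element $x$. A sequent $\Gamma\vdash A$ \emph{holds} in it if $\bigwedge\Gamma\leq A$ under every valuation of the tokens.
\end{definition}

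The operations are monotone, so a conforming algebra satisfies $\M x\leq lx$ whenever $\M\Rrightarrow l$.

\begin{lemma}\label{lem:alg}
Provable sequents hold in all conforming algebras. Formulas modulo provable equivalence form a conforming algebra $H$, in which $\bigwedge\Gamma\leq A$ exactly when $\Gamma\vdash A$ is provable.
\end{lemma}
\begin{proof}
For the propositional rules, this is the usual induction on proofs and the usual Lindenbaum construction. Rule (K) is sound because $\bigwedge_iA_i\leq B$ gives $\bigwedge_i\M A_i=\M\bigwedge_iA_i\leq\M B$. Rule (U) is sound by conformity. In $H$, rule (K) with $n=1$ makes $\M$ well defined and monotone, and with $n=0,2$ it shows that $\M$ preserves finite meets. Rule (U) gives conformity.
\end{proof}

From now on we identify a formula with its class in $H$.

\section{Decidability}\label{sec:dec}

\begin{theorem}\label{thm:dec}
Let $\Ax$ be a factorable set of unfolding axioms over $m$ modalities. A sequent with $s$ subformulas is provable in $\mathcal{L}_\Ax$ if and only if it holds in every conforming algebra with at most $2^{2^{s(m+1)}}$ elements.
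\end{theorem}

\begin{proof}
One direction is soundness. For the other, let $\Gamma\vdash F$ be unprovable, and let $\Sigma$ be its set of subformulas.

\emph{Rounding down.} Let $D$ be the sublattice of $H$ generated by $\top$, $\bot$, and all $A$ and $\M A$ with $A\in\Sigma$ and $\M\in\Mes$. By distributivity its elements are joins of meets of generators, so $|D|\leq2^{2^{s(m+1)}}$. For $x\in H$, let $\rd x$ be the join of the elements of $D$ below $x$. Then
\[
d\leq\rd x\iff d\leq x\qquad\text{for all }d\in D .
\]
Consequently $\rd{-}$ fixes $D$ and preserves finite meets, and $D$ is a Heyting algebra with implication $\rd{d\Rightarrow e}$. Define operations on $D$ by
\[
\N'd=\rd{\N d},\qquad
(\N_1\cdots\N_k)'d=\N_1'\cdots\N_k'd,\qquad
\M^\circ d=\bigwedge_{\M\Rrightarrow l}l'd .
\]
The meet is finite, since there are only finitely many maps from $D$ to $D$. All these operations preserve finite meets. We make $D$ an algebra by interpreting $\M$ as $\M^\circ$.

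\emph{The axioms hold.} Let $(\M,\N_1\cdots\N_k)\in\Ax$. If $\N_i\Rrightarrow l_i$ for each $i$, then $\M\Rrightarrow l_1\cdots l_k$. Moving the meets outwards, we get
\[
\N_1^\circ\cdots\N_k^\circ d
=\bigwedge_{\N_1\Rrightarrow l_1,\ \dots,\ \N_k\Rrightarrow l_k}(l_1\cdots l_k)'d
\ \geq\ \M^\circ d .
\]
This includes $k=0$, where the left side is $d$.

\emph{Subformulas keep their values.} Fix $A\in\Sigma$. We show by induction on the length of $l$, for all $\M$ at once, that
\[
\M\Rrightarrow l\quad\text{implies}\quad\M A\leq l'A .
\]
If $l$ has at most one letter, then $lA\in D$, so $\M A\leq lA=l'A$. Otherwise write $l=\N r$, and choose $\R$ with $\M\Rrightarrow\N\R$ and $\R\Rrightarrow r$. Both $\M A$ and $\R A$ lie in $D$, so
\[
\M A\ \leq\ \rd{\N\R A}\ =\ \N'(\R A)\ \leq\ \N'r'A\ =\ l'A ,
\]
where the second inequality is the induction hypothesis. Hence $\M A\leq\M^\circ A\leq\M'A=\M A$.

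Now interpret each token of $\Sigma$ in $D$ by itself. By induction, every formula of $\Sigma$ evaluates to itself: the lattice operations are those of $H$, rounding fixes each implication in $\Sigma$, and $\M^\circ A=\M A$. Since $\bigwedge\Gamma\not\leq F$ in $H$, the sequent fails in $D$.
\end{proof}

\begin{corollary}\label{cor:dec}
For every factorable $\Ax$ over finitely many modalities, $\mathcal{L}_\Ax$ is decidable. This includes every reflexive, transitive and decomposable $\Ax$, and the trust logic over any finite preordered set of agents.
\end{corollary}
\begin{proof}
By factorability and induction on length, an algebra conforms if and only if it satisfies $\M x\leq lx$ for those $\M\Rrightarrow l$ where $l$ has at most two letters. These pairs form a finite table, which is fixed with the logic. We can therefore list the conforming algebras up to the size in Theorem~\ref{thm:dec}, and test the sequent under every valuation of its tokens. The trust logic is covered by Lemma~\ref{lem:fac}.
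\end{proof}

\section{Trust in Forwarding Networks}\label{sec:trust}

We now work in the trust logic and recall the notions needed for composing trust.

\begin{definition}
A \emph{forwarding network} is a set $S$ of non-empty lists of distinct agents, called \emph{paths}, with two properties. First, a non-empty contiguous segment of a path is a path. Second, replacing a segment of a path by any path with the same first and last agents yields a path. We write $\N_S(a,b,c)$ if some path has the form $a\alpha b\beta c$.
\end{definition}

Forwarding along all paths, and validity of what is forwarded, are expressed by
\[
\J abA=\bigwedge_{a x_1\dots x_k b\,\in\,S}\I a{x_1}\I{x_1}{x_2}\cdots\I{x_k}bA,
\qquad\qquad
\hJ abA=(\J abA\Rightarrow A).
\]
For $k=0$ the conjunct is $\I abA$, and an empty conjunction is $\top$. Being a meet of composites of modalities, $\J ab$ preserves finite meets in any algebra.

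\subsection{Shared Trust}

For a finite set $X$ of formulas, put
\[
\val_X(a,b)=\bigwedge_{A\in X}\hJ abA,
\qquad
\sh_X(a,b)=\B_a\val_X(a,b)\ \wedge\bigwedge_{d\,:\,\N_S(d,a,b)}\J da\val_X(a,b).
\]
The second formula says that $a$ trusts $b$ about $X$ and has announced this along the network. Given a formula $\tP(x)$ for each agent $x$, the claims of each order are
\[
\Cl^0_x=\{\tP(x)\},\qquad
\Cl^{n+1}_x=\{\J xyA,\ \hJ xyA\mid y\in\Ag,\ A\in\Cl^n_y\}.
\]
We write $\val_n(a,b)$ and $\sh_n(a,b)$ for the case $X=\Cl^n_b$.

Definition~4 of~\cite{VL} prints $\J db$ where we have $\J da$. The proof which follows it uses $\J da$, so that the announcement comes from the trusting agent, and we adopt that reading.

In this notation, \cite[Theorem~1]{VL} asserts the following whenever $\N_S(a,b,c)$:
\begin{align}
\sh_n(a,b),\ \sh_n(b,c)&\vdash\sh_n(a,c),\label{eq:first}\\
\sh_n(a,b),\ \sh_{n+1}(b,c)&\vdash\sh_n(a,c).\label{eq:second}
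\end{align}
The argument for~\eqref{eq:first} rests on \cite[Lemma~9(3)]{VL}. That step extracts $\hJ abA$ from $\val_n(a,b)$ for $A\in\Cl^n_c$, although the definition supplies it for $A\in\Cl^n_b$. The gap cannot be filled.

\begin{proposition}\label{prop:false}
There are a forwarding network with $\N_S(a,b,c)$ and a choice of $\tP$ such that, for all $n,k\geq0$,
\[
\sh_n(a,b),\ \sh_k(b,c)\nvdash\B_a\val_n(a,c).
\]
Thus \eqref{eq:first} and \eqref{eq:second} fail at every order. This holds under either reading of sharing.
\end{proposition}
\begin{proof}
Take agents $a,b,c,d$, let $\sqsubseteq$ be equality, and let the $\tP(x)$ be distinct tokens. The set $S=\{a,b,c,d,ab,bc,abc,cd,dc\}$ is a forwarding network, as it is closed under segments and each path is determined by its ends.

We interpret the modalities on the subsets $Z\subseteq\Nat$. Let $\I cd$ and $\I dc$ be the shift $Z\mapsto\{i\mid i+1\in Z\}$, and let $\B_a$ be the identity. Let $\Box$ fix $\Nat$ and send all other sets to $\emptyset$. Let every other modality be constantly $\Nat$. Awareness and intent hold because $Z\subseteq\B_xZ$ for every $x$, and the remaining axioms are immediate. Both $\J cd$ and $\J dc$ are the shift. For all other pairs, $\J xy$ is constantly $\Nat$, so $\hJ xy$ is the identity.

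Interpret $\tP(a)$ and $\tP(b)$ as $\Nat$, and $\tP(c)$ and $\tP(d)$ as $\Nat\setminus\{n\}$. By induction on $j$, using $Z\subseteq\hJ xyZ$, every member of $\Cl^j_x$ is true at all $i$ with $i+j<n$. Each member of $\Cl^n_b$ has the value $\Nat$ or, if $n>0$, the value of a member of some $\Cl^{n-1}_y$. So it is true at $0$. No agent $x$ satisfies $\N_S(x,a,b)$, hence $\sh_n(a,b)$ has the value of $\bigwedge\Cl^n_b$ and is true at $0$. The formula $\sh_k(b,c)$ is true everywhere under either reading, since $\B_b$, $\J ab$ and $\J ac$ are constantly $\Nat$.

However, $\B_a\val_n(a,c)$ has the value of $\bigwedge\Cl^n_c$. One conjunct is $\J cd\J dc\cdots\tP(x)$, with $n$ alternating shifts and $x\in\{c,d\}$. It is false at $0$. Soundness completes the proof.
\end{proof}

\subsection{Composing Trust}

For composition it suffices that $a$ trusts $b$ either about the claim itself, or about the two premises from which $b$ would infer it. The proof merges the valid steps of the argument in~\cite[Section~5]{VL} into one inequality, which is then applied under each modality in the conclusion.

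\begin{theorem}\label{thm:trust}
Let $S$ be a forwarding network with $\N_S(a,b,c)$. Let $X$ and $Y$ be finite sets of formulas such that, for each $A\in Y$, the set $X$ contains either $A$ or both $\J bcA$ and $\hJ bcA$. Then
\[
\sh_X(a,b),\ \sh_Y(b,c)\vdash\sh_Y(a,c).
\]
\end{theorem}
\begin{proof}
We compute in $H$. If $\N_S(x,y,z)$, two replacements show that any paths $x\alpha y$ and $y\beta z$ join into a path $x\alpha y\beta z$. Hence
\begin{equation}\label{eq:split}
\J xzA\leq\J xy\J yzA\qquad\text{whenever }\N_S(x,y,z).
\end{equation}
Put $U=\val_X(a,b)$ and $W=\J ab\val_Y(b,c)$. We claim that $U\wedge W\leq\val_Y(a,c)$. Let $A\in Y$. From $\J acA$ and $W$ we obtain $\J ab\J bcA$ and $\J ab(\J bcA\Rightarrow A)$. If $A\in X$, apply modus ponens under $\J ab$ and then remove $\J ab$ using $U$. Otherwise, remove $\J ab$ from both formulas using $U$ and then apply modus ponens. Either way we obtain $A$, which proves the claim.

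Each conjunct of $\sh_Y(a,c)$ has the form $L\,\val_Y(a,c)$, where $L$ preserves finite meets. So it is enough to derive $LU$ and $LW$ from the premises.
\begin{itemize}
\item Let $L=\B_a$. Then $LU$ and $W$ are conjuncts of the premises. Awareness gives $W\leq LW$, since every conjunct of $W$ begins with some $\I ax$.
\item Let $L=\J da$ with $\N_S(d,a,c)$. Replacement gives a path $d\cdots a\cdots b\cdots c$, so $\N_S(d,a,b)$ and $\N_S(d,b,c)$. Thus $LU$ and $\J db\val_Y(b,c)$ are conjuncts of the premises, and the latter is below $LW$ by~\eqref{eq:split}.\qedhere
\end{itemize}
\end{proof}

\begin{corollary}\label{cor:trust}
Let $S$ be a forwarding network with $\N_S(a,b,c)$, and let $n\geq0$.
\begin{enumerate}
\item $\sh_{n+1}(a,b),\ \sh_n(b,c)\vdash\sh_n(a,c)$.
\item If each $\sh_j$ is redefined as $\sh_{\El^j}$, where $\El^j=\bigcup_{x\in\Ag}\Cl^j_x$, then both \eqref{eq:first} and \eqref{eq:second} hold.
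\end{enumerate}
\end{corollary}
\begin{proof}
For the first part, take $X=\Cl^{n+1}_b$ and $Y=\Cl^n_c$. For the second, $X=Y=\El^n$ gives~\eqref{eq:first}. Since $\J xxA=\top$, each $A\in\Cl^n_x$ is equivalent to $\hJ xxA\in\Cl^{n+1}_x$. So $\sh_{\El^{n+1}}(b,c)$ implies $\sh_{\El^n}(b,c)$, and \eqref{eq:second} follows.
\end{proof}

The first part is~\eqref{eq:second} with the orders of the premises exchanged. It is the statement that the argument given for that clause in~\cite{VL} actually addresses.

\section{Conclusions}\label{sec:end}

\subsection{Regarding Proof Search}

The algorithm of Corollary~\ref{cor:dec} is an exhaustive search, and we make no claim about its efficiency. Our argument does not yield cut elimination, so a cut-free calculus remains the better basis for an implementation.

\subsection{Public Key Infrastructures}

Proposition~\ref{prop:false} does not affect the derived trust drawn in the examples of~\cite[Section~6]{VL}. Along a path of certification authorities, Corollary~\ref{cor:trust}(1) with $n=0$ is applied repeatedly, starting from the owner of the key. For a domain trusted list, it is applied with $n=1$ and then with $n=0$.

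\begin{thebibliography}{10}

\bibitem{BC}
N.~Bezhanishvili and A.~M. Cleani.
Blok--Esakia theorems via stable canonical rules.
arXiv:2206.08863, 2022.

\bibitem{Demri}
S.~Demri.
The complexity of regularity in grammar logics and related modal logics.
\emph{Journal of Logic and Computation}, 11(6):933--960, 2001.

\bibitem{DN}
S.~Demri and H.~de Nivelle.
Deciding regular grammar logics with converse through first-order logic.
\emph{Journal of Logic, Language and Information}, 14(3):289--329, 2005.

\bibitem{Gabbay}
D.~M. Gabbay.
A general filtration method for modal logics.
\emph{Journal of Philosophical Logic}, 1(1):29--34, 1972.

\bibitem{GGN}
D.~Garg, V.~Genovese, and S.~Negri.
Countermodels from sequent calculi in multi-modal logics.
In \emph{Logic in Computer Science (LICS)}, 2012.

\bibitem{KSZ}
S.~Kikot, I.~Shapirovsky, and E.~Zolin.
Filtration safe operations on frames.
In \emph{Advances in Modal Logic}, volume~10, 2014.

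\bibitem{MT}
J.~C.~C. McKinsey and A.~Tarski.
On closed elements in closure algebras.
\emph{Annals of Mathematics}, 47(1):122--162, 1946.

\bibitem{Takahashi}
T.~Takahashi.
Stable canonical rules and formulas for pre-transitive logics via definable filtration.
arXiv:2510.22638, 2025.

\bibitem{TAB}
N.~Voorneveld.
Forward proof search for intuitionistic multimodal K logics.
In \emph{Automated Reasoning with Analytic Tableaux and Related Methods (TABLEAUX)}, 2025.

\bibitem{VL}
N.~Voorneveld and P.~Laud.
Modal logic for distributed trust.
arXiv preprint, March 2026.

\end{thebibliography}

\end{document}
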